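# THE PRICE OF A SHARED TRAJECTORY: A CUBE-ROOT LAW FOR STRUCTURED CONVEX MULTI-TASK OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Most multi-task optimizers evaluate all $K$ tasks at one shared parameter vector. An alternative gives each task its own trajectory. We determine, up to logarithmic factors, the worst-case cost of sharing for two known classes of convex tasks, with exact oracles and inverse-polynomial accuracy. First, we construct $K$ smooth convex tasks with a common minimizer on which every shared-trajectory method needs $\tilde\Omega(K^{1/3})$ rounds to reach accuracy $K^{-3}$, while one round of independent queries suffices. The bound allows randomization, higher derivatives and unlimited computation. Second, we show that the exponent $1/3$ is exact. For normalized convex tasks from known classes of eluder dimension $p$, in any ambient dimension, $\tilde O(pK^{1/3})$ shared rounds suffice, with no bound claimed on computation. For arbitrary normalized convex losses of one known linear feature per task, on a known compact convex domain, the worst-case shared complexity is $\tilde\Theta(K^{1/3})$, against $O(\log^2K)$ for independent trajectories.

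## 1 INTRODUCTION

Multi-task learning (MTL) fits one model to several objectives. Its optimizers differ mainly in how they combine task gradients: by weighting (Kendall et al., 2018), by projection (Yu et al., 2020), or by solving an auxiliary problem (Sener & Koltun, 2018; Liu et al., 2021; Navon et al., 2022). All of them obtain those gradients at a common point.

The LOGIC paper (Anonymous, 2027) argues that this common point is itself an obstacle, and lets each task move its own copy of the parameters between synchronizations. Its Proposition 4 states that a single trajectory with nonnegative task weights cannot reproduce the resulting displacement to second order. As that paper acknowledges, this does not show that anything is lost. A method need not imitate LOGIC's path to find an equally good model.

We therefore ask the underlying question. *Given the same number of queries per task, can independent trajectories solve problems that no shared trajectory can, and how large is the gap?* Our contributions are these:

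- **An exponential separation.** On a family of smooth convex tasks, every shared-trajectory method needs $\Omega(K^{1/3}/\log^{2/3}K)$ rounds to reach accuracy $K^{-3}$. Yet one gradient step minimizes any single task, the tasks have a common minimizer, and one independent round solves the joint problem (Theorem 1).
- **A matching shared-trajectory method.** Suppose each convex task lies in a known class and is identified by any $p$ informative queries. Independent trajectories need at most $p$ rounds, and simulating them takes $pK$ shared rounds. We reduce this to $\tilde O(pK^{1/3})$ (Theorem 3). This is a bound on queries, not on running time.
- **The same exponent for a nonparametric class.** For convex losses of known linear features on a convex domain, the worst-case complexities at accuracy $K^{-3}$ are $\tilde\Theta(K^{1/3})$ shared rounds and $O(\log^2K)$ independent rounds (Corollary 4).

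Throughout, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(K/\varepsilon)$, where $\varepsilon$ is the accuracy.

## 2 RELATED WORK

**Multi-Task and Multi-Trajectory Optimization.** Kurin et al. (2022) question whether gradient manipulation improves on minimizing the average loss. Our lower bound covers both. Analyses of local SGD, such as Patel et al. (2024), compare methods per communication round, during which a local method visits many points and a mini-batch method visits one. We give both sides the same number of points per task and vary only whether the points must coincide.

**Oracle Complexity of Sums.** Woodworth & Srebro (2016) count component queries. Nemirovski (1994), Woodworth et al. (2018) and Bubeck et al. (2019) restrict which queries may depend on which answers. These models do not force different components to be queried at one point. The closest upper bounds we know are cutting-plane methods (Nemirovski & Yudin, 1983) and the algorithm of Dong et al. (2022), which uses $\tilde O(\sum_k d_k)$ component queries when component $k$ depends on $d_k$ coordinates. For $K$ one-dimensional components in dimension $K$, both give about $K$ shared rounds. Bei et al. (2013) study hidden constraints when a trial reports the index of one violated constraint.

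**Techniques.** The eluder dimension is due to Russo & Van Roy (2013). We apply its combinatorial version (see Li et al., 2022) to first-order answers. Our independent method adapts known scaling and iterative-refinement ideas (Hochbaum & Shanthikumar, 1990; Axiotis et al., 2021). It serves as the benchmark, and the new results are the two shared-trajectory bounds.

The lower bound uses pointer chasing on an expander, in the spirit of Goldreich (2000). The upper bound borrows the charging argument of Clarkson (1995), an optimality condition like that of Kiefer & Wolfowitz (1960), and pessimistic estimators (Raghavan, 1988). Its exponent comes from a balance resembling the width reduction of Christiano et al. (2011).

## 3 THE PROPOSED MODEL AND METHODS

**Shared and Independent Trajectories.** Let $\Theta\subset\mathbb R^d$ be a known compact convex set. A task is a convex loss $\mathcal L_k$ on $\Theta$ together with an oracle. At $\theta\in\Theta$ the oracle returns a value and a subgradient. Equivalently, it returns an affine function $\ell_\theta\le\mathcal L_k$ with $\ell_\theta(\theta)=\mathcal L_k(\theta)$. The goal is a point $\theta\in\Theta$ with

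$$F(\theta)\le F^\star+\varepsilon,\qquad F=\frac1K\sum_{k=1}^K\mathcal L_k,\qquad F^\star=\min_\Theta F .$$

In one *round*, a method queries each task once. A *shared* method must use the same point for all tasks, while an *independent* method need not. Both may compute freely with all earlier answers.

**Task Classes.** Each $\mathcal L_k$ belongs to a known class $\mathcal F_k$. The *version space* $V_k$ consists of the members of $\mathcal F_k$ consistent with the answers so far. A query is *informative* for task $k$ if two members of $V_k$ would answer it differently. The upper bounds assume (A1) together with either (A2) or (A3).

(A1) *Normalization.* Every answer of every member of $\mathcal F_k$ satisfies $|\ell_\theta|\le1$ on $\Theta$.

(A2) *Eluder dimension at most $p$.* No sequence of queries to a member of $\mathcal F_k$ contains more than $p\ge1$ informative queries.

(A3) *Ridge tasks.* Members of $\mathcal F_k$ have the form $h(\langle a_k,\theta\rangle)$, where $a_k$ is known and $h$ is an arbitrary convex function. Returned subgradients are multiples of $a_k$.

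Bounded values and subgradients give (A1) after rescaling. Assumption (A2) holds if $|\mathcal F_k|\le p+1$. It also holds for differentiable convex functions in a known $p$-dimensional affine space, since each informative query lowers the affine dimension of $V_k$. Mixtures of $p$ known differentiable convex losses with unknown nonnegative coefficients are an example.

**Independent Exploration and Re-Anchoring.** For ridge tasks, the independent method keeps an anchor $x$. Each task samples its own loss at geometrically spaced distances from $x$. The method minimizes the average of the resulting piecewise-linear models, moves $x$ halfway to the minimizer, and repeats.

**Shared Exploration Through Mixtures.** The shared method keeps a distribution over candidate solutions. It queries the mean of this distribution and an average of samples from it.

The exponent has a heuristic explanation when $p=1$. Averaging $N$ iterates absorbs a task's one-time violation unless it exceeds that task's usual slack about $N$-fold. A violation this large remains visible after mixing about $N$ candidates, so $N$ mixture queries screen about $N^2$ candidates. If the distribution is suitably balanced, the true solution then has large unseen violations on only about $K/N^2$ tasks. These can be resolved one at a time, and $N=K/N^2$ gives $N=K^{1/3}$. Appendix A gives the full method and its proof.

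## 4 RESULTS

Throughout, $K\ge2$ and $0<\varepsilon\le1/2$. All implied constants are absolute.

### 4.1 Lower Bound for Shared Trajectories

**Theorem 1 (sharing costs a cube root).** *There is a constant $c>0$ such that, for all sufficiently large $K$, there is a distribution over instances with $K$ tasks in each of the following settings.*

*(a) The domain is a known polytope in the probability simplex of $\mathbb R^K$. Each task is a $1$-smooth convex function of one coordinate and satisfies (A1).*

*(b) Queries and outputs may lie anywhere in $\mathbb R^K$. Each task is $\frac12\operatorname{dist}(\theta,C_k)^2$ for a polytope $C_k$ in that simplex.*

*In both settings, each task is one of at most two known nonnegative functions, all tasks vanish at a common point, and one independent round identifies the instance. Every randomized shared method using at most $cK^{1/3}/\log^{2/3}K$ rounds has an output $\hat\theta$ satisfying*

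$$\Pr\Big[\max_k\mathcal L_k(\hat\theta)\le K^{-2}\Big]\le\frac1K .$$

*This holds even if a query returns all local information about every task, including every derivative that exists.*

Thus the method misses accuracy $K^{-3}$ for the average loss with probability at least $1-1/K$. The failure is not tied to equal weights: the output is Pareto-dominated by the common minimizer, with a gap above $K^{-2}$ on some task. In setting (b), each task is $1$-smooth and is minimized exactly by one gradient step with step size one.

### 4.2 Upper Bound for Independent Trajectories

**Theorem 2 (the independent benchmark).** *Assume (A1). Under (A2), $p$ independent rounds suffice to minimize $F$ exactly. Under (A3), $O(\log^2(1/\varepsilon))$ independent rounds suffice for accuracy $\varepsilon$, with $O(\log(1/\varepsilon))$ synchronizations.*

### 4.3 Upper Bound for Shared Trajectories

**Theorem 3 (a cube root suffices).** *Assume (A1). In any dimension, a deterministic shared method reaches accuracy $\varepsilon$ in*

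$$O\big(K^{1/3}(p+\log K)\log^3(1/\varepsilon)\big)\ \text{ rounds under (A2),}$$

$$O\big(K^{1/3}\log(K/\varepsilon)\log^3(1/\varepsilon)\big)\ \text{ rounds under (A3).}$$

This cannot be achieved by first identifying the tasks. Take $K$ tasks on an interval, each with two candidates that differ only on a subinterval private to that task. Then $p=1$, but identification takes $K$ shared rounds.

### 4.4 The Exact Exponent

The instances of Theorem 1(a) satisfy both (A3) and (A2) with $p=1$. The three theorems therefore give the following.

**Corollary 4.** *Fix $a\ge3$ and let $\varepsilon=K^{-a}$. Assume (A1), and either (A3) or (A2) with $p$ polylogarithmic in $K$. In the worst case over domains and classes, deterministic and bounded-error randomized shared methods both have round complexity $\tilde\Theta(K^{1/3})$. Independent methods have polylogarithmic round complexity.*

Table 1: **Worst-case rounds at accuracy $K^{-3}$ under (A1).**

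| Task class | Independent | Shared, by simulation or cutting planes | Shared, this paper |
|---|---|---|---|
| Two candidates per task | $1$ | $O(K)$ | $\tilde\Theta(K^{1/3})$ |
| Eluder dimension at most $p$ | at most $p$ | $O(pK)$ | $\tilde\Omega(K^{1/3})$ and $\tilde O(pK^{1/3})$ |
| Ridge tasks | $O(\log^2K)$ | $\tilde O(K)$ | $\tilde\Theta(K^{1/3})$ |

## 5 DISCUSSION

A shared trajectory limits what an optimizer can learn about its tasks, and no rule for combining gradients removes this limit. On the classes studied here, its worst-case cost grows as the cube root of the number of tasks. This proves, in an oracle model, the premise behind multi-trajectory methods. It also shows that the cost is well below the factor $K$ paid by visiting the tasks in turn.

The results concern convex losses, exact oracles and high accuracy. They do not show that LOGIC's particular centroid rule attains the independent bounds. The dependence on $p$, the logarithmic factors and an efficient implementation of the shared method remain open.

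## REFERENCES

Anonymous. Beyond gradient conflict: Multi-task landscape-based optimization via geometric independent-task confluence. Under review at *ICLR*, 2027.

K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu. Decomposable submodular function minimization via maximum flow. In *ICML*, 2021.

X. Bei, N. Chen, and S. Zhang. Solving linear programming with constraints unknown, 2013. arXiv:1304.1247.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

P. Christiano, J. Kelner, A. Mądry, D. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *STOC*, 2011.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, 2022. arXiv:2208.03811.

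K. Fan. A minimax inequality and applications. In *Inequalities III*. Academic Press, 1972.

W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 2nd edition, 1971.

O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.

D. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4), 1990.

A. Kendall, Y. Gal, and R. Cipolla. Multi-task learning using uncertainty to weigh losses for scene geometry and semantics. In *CVPR*, 2018.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

V. Kurin, A. De Palma, I. Kostrikov, S. Whiteson, and M. P. Kumar. In defense of the unitary scalarization for deep multi-task learning. In *NeurIPS*, 2022.

G. Li, P. Kamath, D. Foster, and N. Srebro. Understanding the eluder dimension. In *NeurIPS*, 2022.

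B. Liu, X. Liu, X. Jin, P. Stone, and Q. Liu. Conflict-averse gradient descent for multi-task learning. In *NeurIPS*, 2021.

A. Navon, A. Shamsian, I. Achituve, H. Maron, K. Kawaguchi, G. Chechik, and E. Fetaya. Multi-task learning as a bargaining game. In *ICML*, 2022.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4), 1994.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. Stich, Z. Cheng, N. Joshi, and N. Srebro. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. In *COLT*, 2024.

P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, 37(2), 1988.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NeurIPS*, 2013.

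O. Sener and V. Koltun. Multi-task learning as multi-objective optimization. In *NeurIPS*, 2018.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.

B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In *NeurIPS*, 2018.

T. Yu, S. Kumar, A. Gupta, S. Levine, K. Hausman, and C. Finn. Gradient surgery for multi-task learning. In *NeurIPS*, 2020.

# A APPENDIX

**Roadmap.** Section A.1 proves Theorem 1, and Section A.2 proves Theorem 2. Theorem 3 takes three steps: an inequality for mixtures (A.3), a strategy for an abstract game (A.4), and a reduction from optimization to that game (A.5). Auxiliary notation is local to each section unless stated otherwise.

**Results used.** Besides elementary probability and Wald's identity, we use two classical theorems.

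*Fan's inequality* (Fan, 1972). Let $\mathcal M$ be a nonempty compact convex subset of a Hausdorff topological vector space. Suppose $\varphi(\mu,\nu)$ is continuous in $\mu$, affine in $\nu$, and zero when $\mu=\nu$. Then some $\mu\in\mathcal M$ satisfies $\varphi(\mu,\nu)\le0$ for all $\nu\in\mathcal M$.

*Sparre Andersen's identity* (Feller, 1971, Section XII.7). For a random walk $S_m$ with i.i.d. increments, let $T=\min\{m\ge1:S_m\le0\}$. For $0\le s<1$,
$$1-\mathbb E s^T=\exp\Big(-\sum_{m\ge1}\frac{s^m}{m}\Pr[S_m\le0]\Big).$$
Dividing by $1-s$ and letting $s\uparrow1$ gives

$$\mathbb E T=\exp\sum_{m\ge1}\frac{\Pr[S_m>0]}m. \tag{1}$$

## A.1 Why a shared trajectory needs many rounds

Let $K$ be large and set

$$L=2\lceil3\log_2K\rceil,\quad n=L\Big\lfloor\frac K{2L}\Big\rfloor,\quad B=\Big\lfloor\Big(\frac n{320L^2}\Big)^{1/3}\Big\rfloor,\quad D=BL,\quad \tau=\frac1{4D^2}.$$

Then $B=\Theta(K^{1/3}/\log^{2/3}K)$ and $1/\tau=O((K\log K)^{2/3})$. In particular, $\tau\ge2/K$.

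Split $[n]$ into $L$ equal groups. For each block $t\in[B]$ and address $u\in\{0,1\}^L$, we choose a list $\Gamma_t(u)$ containing one index from each group.

**Proposition 1 (a small set covers few addresses).** *The lists can be chosen so that, for every $t$ and every $S\subset[n]$ with $|S|\le n/64$, fewer than $n$ addresses satisfy $|\Gamma_t(u)\cap S|\ge L/2$.*

**Proof.** Choose all entries independently and uniformly from their groups. Fix $t$ and $S$. For each $u$, the intersection size is a sum of independent Bernoulli variables with total mean at most $L/64$. It reaches $L/2$ with probability at most

$$\frac{(L/64)^{L/2}}{(L/2)!}\le(e/32)^{L/2}\le2^{-L}/8 .$$

These events are independent over the $2^L$ addresses. Hence at least $n$ of them occur with probability at most $8^{-n}$. A union bound over $t$ and $S$ gives $B2^n8^{-n}<1$. □

**The instances.** Fix such lists and make them public. The hidden parameter is a uniform string $\sigma\in\{0,1\}^n$. Put $u_0=0^L$, and let $u_t$ be the string of bits of $\sigma$ indexed by $\Gamma_t(u_{t-1})$.

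Represent this computation by a layered graph. Its nodes are a sink and the triples $(t,u,v)$, where $t\in[B]$, $u\in\{0,1\}^L$, and $v$ is a bit string of length less than $L$. The source is $(1,0^L,\varnothing)$.

Node $(t,u,v)$ reads the index $i$ in position $|v|+1$ of $\Gamma_t(u)$. For each $b\in\{0,1\}$ it has an outgoing edge labelled $(i,b)$. If $|v|+1<L$, this edge leads to $(t,u,vb)$. Otherwise it leads to $(t+1,vb,\varnothing)$, or to the sink when $t=B$. Every source–sink path has $D$ edges. The *true path* always takes the edge labelled $(i,\sigma_i)$.

For a nonnegative unit flow from source to sink, let $\theta_{(i,b)}$ be the total flow on edges labelled $(i,b)$, divided by $D$. Pad these $2n$ coordinates with zeros to obtain a vector in $\mathbb R^K$. The set $\Theta$ of all such vectors is a polytope in the simplex, and it does not depend on $\sigma$.

Call task $k=(i,b)$ *closed* if $b\ne\sigma_i$. All other tasks, including the padding tasks, are *open*. Define the losses as follows.

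- In setting (a), $\mathcal L_k=\frac14(\theta_k-\tau)_+^2$ if $k$ is closed, and $\mathcal L_k=0$ if it is open. Every tangent is bounded by $3/4$ on $\Theta$, so (A1) holds.
- In setting (b), $C_k=\Theta\cap\{\theta_k\le\tau\}$ if $k$ is closed, and $C_k=\Theta$ if it is open.

The unit flow along the true path makes all losses zero. Querying task $k$ at a point of $\Theta$ with $\theta_k>\tau$ tells its two candidates apart. If no such point exists, the candidates coincide on the domain. So one independent round identifies the instance.

Let $\Pi$ be Euclidean projection onto $\Theta$. Define the indices *exposed* by a query $\theta$ as

$$E(\theta)=\{i\in[n]:(\Pi\theta)_{(i,b)}\ge\tau\text{ for some }b\}.$$

**Proposition 2 (what a query exposes).** *In either setting:*

*(i) $|E(\theta)|\le4D^2$, and all local information at $\theta$ is determined by the bits of $\sigma$ in $E(\theta)$.*

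*(ii) If $\max_k\mathcal L_k(\theta)\le K^{-2}$, then $E(\theta)$ contains every index read by the true path.*

**Proof.** (i) The coordinates of $\Pi\theta$ are nonnegative and sum to one, so at most $1/\tau$ of them reach $\tau$. If $(\Pi\theta)_k<\tau$, the two candidates for task $k$ agree near $\theta$. In setting (a) this is immediate. In setting (b), every nearby $\theta'$ has $\Pi\theta'\in\Theta\cap\{\theta_k\le\tau\}$, so the two distances coincide.

(ii) Every closed task satisfies $(\Pi\theta)_k\le\tau+2/K\le2\tau$. In setting (b) this uses $\operatorname{dist}(\Pi\theta,C_k)\le\operatorname{dist}(\theta,C_k)$, which holds because $\Pi$ is nonexpansive and fixes $C_k$.

Take a flow representing $\Pi\theta$. Each edge with a closed label carries at most $2\tau D=1/(2D)$. At every non-sink node of the true path, the outgoing edge not on the path has a closed label. By induction, the $j$-th true edge carries at least $1-j/(2D)\ge1/2$. Its label therefore has coordinate at least $1/(2D)\ge\tau$. □

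**Proof of Theorem 1.** By conditioning on its random seed, we may take the method to be deterministic. Suppose it makes $B-2$ queries $\theta_1,\dots,\theta_{B-2}$, and write $\theta_{B-1}$ for its output. Put $S_0=\varnothing$ and

$$S_t=S_{t-1}\cup E(\theta_t)\cup\Gamma_t(u_{t-1}),\qquad1\le t\le B-1 .$$

At time $t$, reveal the bits of $\sigma$ in $S_t$. By Proposition 2(i), the history through time $t-1$ determines $\theta_t$ and $u_{t-1}$, and hence $S_t$. Given that history, the bits outside $S_{t-1}$ are independent and uniform. Moreover,

$$|S_t|\le B(4D^2+L)\le5B^3L^2\le n/64 .$$

Let $\mathcal G_t$ be the event $|\Gamma_{t+1}(u_t)\cap S_t|<L/2$. The event $\mathcal G_0$ always holds. Condition on a history through time $t-1$ in which $\mathcal G_{t-1}$ holds. More than $L/2$ bits of $u_t$ are then unrevealed, so each value of $u_t$ has probability at most $2^{-L/2}\le K^{-3}$. The set $S_t$ is already determined, and by Proposition 1 fewer than $n$ values of $u_t$ violate $\mathcal G_t$.

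Consequently $\mathcal G_{B-1}$ fails with probability at most $BnK^{-3}\le1/K$. When it holds, the true path reads an index outside $S_{B-1}\supset E(\theta_{B-1})$. Proposition 2(ii) then gives $\max_k\mathcal L_k(\theta_{B-1})>K^{-2}$. □

## A.2 Why independent trajectories need few rounds

Fix an anchor $x\in\Theta$ and a ridge task $f$ with feature $a$. Write $u(\theta)=\langle a,\theta-x\rangle$ and $w=\max_\Theta u-\min_\Theta u$. If $w=0$, the task is constant on $\Theta$, and we interpret $|u|/w$ as zero.

**Proposition 3 (one tangent serves a range of distances).** *Assume (A1). Let $\theta\in\Theta$, $0<\lambda\le1$ and $x'=x+\lambda(\theta-x)$.*

*(i) If $\xi\in\Theta$ satisfies $u(\xi)=\rho\,u(\theta)$ for some $\rho\in[\lambda,1]$, then $f(x')\le(1-\lambda)f(x)+\lambda\ell_\xi(\theta)$.*

*(ii) In all cases, $f(x')\le(1-\lambda)f(x)+\lambda\ell_x(\theta)+4\lambda|u(\theta)|/w$.*

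**Proof.** Subtract $f(x)$ from $f$ and from its tangents, and view them as functions of $u$. Write $u=u(\theta)$. Then $f(0)=0$ and $\ell_\xi(0)\le0$, so

$$f(\lambda u)\le\frac\lambda\rho f(\rho u)=\frac\lambda\rho\big(\rho\,\ell_\xi(u)+(1-\rho)\ell_\xi(0)\big)\le\lambda\ell_\xi(u).$$

This proves (i). By (A1), every tangent has slope at most $2/w$ in absolute value. Hence $f(\lambda u)$ and $-\lambda\ell_x(u)$ are each at most $2\lambda|u|/w$, which proves (ii). □

**Proof of Theorem 2.** Under (A2), query each task at an informative point whenever one exists. After $p$ rounds none remains, so $F$ is known.

Under (A3), let $n=\lceil\log_2(6/\varepsilon)\rceil$. Let $\theta_k^+$ and $\theta_k^-$ maximize and minimize $\langle a_k,\cdot\rangle$ on $\Theta$. In one phase, task $k$ queries $x$ and the points $x+2^{-j}(\theta_k^\pm-x)$ for $0\le j\le n$. Let $\hat{\mathcal L}_k\le\mathcal L_k$ be the maximum of the answers. Choose $\theta\in\Theta$ minimizing $\sum_k\hat{\mathcal L}_k$, and move the anchor to $x'=(x+\theta)/2$.

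For each task, either a queried point satisfies Proposition 3(i) with $\lambda=1/2$, or $|u(\theta)|\le2^{-n}w$ and we use Proposition 3(ii). In both cases,

$$\mathcal L_k(x')\le\tfrac12\mathcal L_k(x)+\tfrac12\hat{\mathcal L}_k(\theta)+2^{1-n}.$$

Averaging gives $F(x')-F^\star\le\frac12(F(x)-F^\star)+2^{1-n}$. The initial gap is at most $2$, so after $n$ phases it is at most $6\cdot2^{-n}\le\varepsilon$. This takes $n(2n+3)$ rounds. □

## A.3 What one mixture can test

Let $Y$ be a compact convex subset of a Euclidean space. Call $g:Y\to\mathbb R$ *regular* if it is a pointwise supremum of affine functions with values in $[-1,1]$ on $Y$. These affine functions are uniformly Lipschitz on $Y$, so regular functions are convex and continuous.

Fix $0<\eta\le1/4$ and put

$$m_*=\lceil4/\eta^2\rceil,\qquad\Lambda=\sum_{m=1}^{m_*}\frac1m=O(\log(1/\eta)).$$

For a probability measure $\mu$ on $Y$, define a *$\mu$-mixture* as follows. Choose $m\in[m_*]$ with probability $1/(m\Lambda)$, and average $m$ independent samples from $\mu$.

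**Proposition 4 (mixtures amplify rare violations).** *Let $\mu$ have mean $M$, let $g$ be regular with $g(M)\le0$, and let $0<\gamma\le1/2$. Define*

$$\pi=\mu\{z:g((1-\gamma)M+\gamma z)>\eta\},$$

*and let $q$ be the probability that $g$ is positive at a $\mu$-mixture. Then*

$$\Lambda q\ge\frac{\pi}{4(\pi+4\gamma)} .$$

*In particular, if $q\le1/(8\Lambda)$, then $\pi\le32\Lambda\gamma q$.*

**Proof.** Assume $\pi>0$, and call the points counted by $\pi$ *far*. Let $z_1,z_2,\dots$ be independent samples from $\mu$. Put $q_m=\Pr[g(\frac1m\sum_{j\le m}z_j)>0]$, so that $\Lambda q=\sum_{m\le m_*}q_m/m$.

For each far $z$, choose an affine $\ell\le g$ with $|\ell|\le1$ and $\ell((1-\gamma)M+\gamma z)>\eta$. Set $X=\ell-\eta$ and $b=-X(M)$. Both depend on $z$, and

$$b\ge\eta,\qquad 1\ge X(z)>\frac{(1-\gamma)b}{\gamma}\ge\frac b{2\gamma}. \tag{2}$$

The walk $S_m=\sum_{j\le m}X(z_j)$ has drift $-b$. If $S_m>0$, then $g$ is positive at the sample average. Write $X_-=\max(-X,0)$.

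*Case 1: some far $z$ has $\mathbb E_\mu X_-\ge2b$.* Chebyshev's inequality gives $\Pr[S_m>0]\le1/(m\eta^2)$, so the stopping time $T$ in (1) has finite mean. We have $-S_T\ge X_-(z_1)$, because $S_T\le0$ always and $T=1$ when $X(z_1)\le0$. Wald's identity yields $b\,\mathbb ET=\mathbb E[-S_T]\ge2b$. By (1),

$$\Lambda q\ge\ln2-\sum_{m>m_*}\frac1{m^2\eta^2}\ge\ln2-\frac14>\frac14 ,$$

which suffices.

*Case 2: every far $z$ has $\mathbb E_\mu X_-<2b$.* Consider an integer $m\ge1$ with $m-1\le1/(2(\pi+4\gamma))$. By (2), $1/\gamma<2/\eta$, so $m\le m_*$.

Fix $j\le m$ and condition on $z_j=z$ for a far $z$. The probability that another of the $m$ samples is far is at most $(m-1)\pi$. By Markov's inequality,

$$\Pr\Big[\sum_{i\le m,\ i\ne j}X_-(z_i)\ge\frac b{2\gamma}\Big]\le4\gamma(m-1).$$

With conditional probability at least $1/2$, neither event occurs. Then $z_j$ is the only far sample, and $S_m>0$ by (2).

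The events "$z_j$ is the only far sample" are disjoint over $j$. Hence $q_m\ge m\pi/2$. There are at least $1/(2(\pi+4\gamma))$ eligible values of $m$, and summing $q_m/m$ over them proves the inequality.

Finally, if $q\le1/(8\Lambda)$, then $\pi\le4\Lambda q(\pi+4\gamma)\le\pi/2+16\Lambda\gamma q$. □

**Reading.** Querying $(1-\gamma)M+\gamma z$ for one sample $z$ guarantees detection only with probability $\pi$. For small $\pi$, a mixture raises this by a factor of order $1/(\Lambda\gamma)$. The mixture does not depend on $g$, so one query has this effect for all tasks at once.

## A.4 The full strategy for an abstract game

**The game.** The state is a closed convex set $Z\subset Y$ and regular functions $g_1,\dots,g_K$ on $Y$, all visible to the player. A *move* is a pair of points of $Z$. It *hits* $k$ if $g_k$ is positive at either point. After each move, an adversary may shrink $Z$ and decrease the $g_k$ pointwise, keeping $Z$ closed and convex and the $g_k$ regular. There are two promises.

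(P1) Some point $z^\star$, unknown to the player, remains in $Z$ throughout.

(P2) Each $k$ is hit by at most $p$ moves, where $p\ge1$.

**Proposition 5 (winning in a cube-root number of moves).** *There is a deterministic strategy that makes $O(K^{1/3}(p+\log K)\log^2(1/\eta))$ moves and outputs a point $y$ of the initial set $Z$ such that the final functions satisfy $g_k(y)\le3\eta$ for every $k$.*

**The strategy.** With $\eta$ and $\Lambda$ as in Section A.3, set

$$P=p+\ln K,\qquad N=\lceil128\Lambda PK^{1/3}\rceil,\qquad R=\lceil\log_2(1+1/\eta)\rceil,$$

$$\alpha=\frac{4p}N,\qquad\gamma=4\alpha\le\frac18,\qquad\kappa=\frac{2^{13}\Lambda pP}{N^2}.$$

The strategy runs for $R$ stages. Each stage ends by producing *anchors* $c_k\in Y$ with $g_k(c_k)\le0$. During the next stage, define

$$G_k(y)=g_k\big((1-\alpha)c_k+\alpha y\big),$$

always using the current $g_k$. In the first stage, set $G_k\equiv0$. By convexity,

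$$G_k(y)>0\ \Longrightarrow\ g_k(y)>0. \tag{3}$$

Before each move, form the closed convex set $A=\{y\in Z:G_k(y)\le2\eta\text{ for all }k\}$.

*Repair move.* If $A$ is empty, use a minimizer of $\max_kG_k$ over $Z$ as both points of the move.

*Design move.* Otherwise, let $\mathcal M$ be the set of Borel probability measures $\mu$ on $Z$ whose mean $M_\mu$ lies in $A$. Define

$$\chi_k(z,y)=\min\Big\{1,\ \Big(\frac{g_k((1-\gamma)y+\gamma z)}\eta-1\Big)_+\Big\},$$

$$\Psi_\mu(z)=\sum_{k=1}^K\frac{\chi_k(z,M_\mu)}{\kappa+\int\chi_k(\cdot,M_\mu)\,d\mu}.$$

Choose $\mu\in\mathcal M$ such that

$$\int\Psi_\mu\,d\nu\le\int\Psi_\mu\,d\mu\le K\qquad\text{for all }\nu\in\mathcal M. \tag{4}$$

The second inequality holds term by term. For the first, apply Fan's inequality to $\varphi(\mu,\nu)=\int\Psi_\mu\,d(\nu-\mu)$. The set $\mathcal M$ is nonempty, convex and compact under weak convergence. The function $\varphi$ is affine in $\nu$. It is continuous in $\mu$ because $M_\mu$ is continuous, each $\chi_k$ is uniformly continuous, and $\kappa>0$.

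The first point of the move is $M_\mu$. To choose the second, maintain weights $\omega_k$, initially $1$. Let $q_k$ be the probability that $g_k$ is positive at a $\mu$-mixture. Choose $y'\in Z$ so that the update

$$\omega_k\leftarrow\omega_k\exp\big(q_k/2-\mathbf 1[g_k(y')>0]\big)$$

does not increase $\sum_k\omega_k$, and perform this update. Such a point exists: at a random $\mu$-mixture, the $k$-th multiplier has expectation $e^{q_k/2}(1-(1-e^{-1})q_k)\le1$.

*End of a stage.* A stage ends after $N$ design moves. Denote their measures by $\mu_t$ and their means by $M_t$. Call design move $t$ *safe for $k$* if $g_k(M_t)\le0$ when it was played. By (P2), the number $n_k$ of safe moves is at least $N-p\ge N/2$. The new anchor $c_k$ is the average of their means. It satisfies $g_k(c_k)\le0$ from then on.

*Output.* Return the weighted average of all design means, giving each mean from stage $r$ the weight

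$$w_r=\frac{2^{r-1}}{N(2^R-1)}.$$

**Proof of Proposition 5.** A subscript $t$ indicates the value of a quantity when design move $t$ is played. Since $\omega_k\le K$ at all times, (P2) gives

$$\sum_tq_{t,k}\le2P\qquad\text{for every }k. \tag{5}$$

Call $k$ *heavy* in a stage if $G_k(z^\star)>2\eta$ at the start of that stage. A task that is not heavy satisfies $G_k(z^\star)\le2\eta$ throughout the stage.

We prove by induction that each stage has at most $N/(8p)$ heavy tasks. The first stage has none. Assume the bound for the current stage, and call a move *blocked* if it hits a heavy task. By (P2), at most $N/8$ moves of the stage are blocked.

*Step 1: every repair move is blocked.* Let $y$ be the point played, and let $v=\max_kG_k(y)>2\eta$. Suppose no task attaining $v$ is heavy. A small step from $y$ toward $z^\star$ strictly decreases $G_k$ for all of those tasks, by convexity. The other $G_k$ stay below $v$, by continuity. This contradicts the choice of $y$. Hence some heavy task has $G_k(y)>0$, and it is hit by (3).

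The stage therefore ends within $9N/8$ moves.

*Step 2: every unblocked design move satisfies $\Psi_{\mu_t}(z^\star)\le K$.* By (3), each heavy task has $G_k(M_t)\le0<2\eta$. Each other task has $G_k\le2\eta$ at both $M_t$ and $z^\star$. Thus $(1-\beta)\mu_t+\beta\delta_{z^\star}$ belongs to $\mathcal M$ for small $\beta>0$. Substituting this measure into (4) proves the claim.

*Step 3: a task that is heavy in the next stage usually has $\chi=1$.* Let $k$ be heavy in the next stage. Let $J$ be the set of design moves of the current stage that are safe for $k$ and satisfy $\chi_{t,k}(z^\star,M_t)<1$. We claim that $|J|<N/4$.

Suppose not, and put $\beta=1/(4|J|)\le1/N$. Since $\alpha=\gamma/4$, the new anchor satisfies

$$(1-\alpha)c_k+\alpha z^\star=\sum_{t\in J}\beta\big((1-\gamma)M_t+\gamma z^\star\big)+\sum_{t\text{ safe}}\Big(\frac{1-\alpha}{n_k}-\beta(1-\gamma)\mathbf 1[t\in J]\Big)M_t .$$

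The coefficients sum to one. They are nonnegative because $(1-\alpha)/n_k\ge(1-\gamma)/N$. At the end of the stage, $g_k<2\eta$ at every point in the first sum, and $g_k\le0$ at every point in the second. So $G_k(z^\star)\le2\eta$ at the start of the next stage, a contradiction.

*Step 4: few tasks are heavy in the next stage.* For such a task $k$, discard the following design moves of the current stage:

- those in $J$, fewer than $N/4$;
- those unsafe for $k$, at most $p\le N/8$;
- the blocked ones, at most $N/8$;
- those with $q_{t,k}>16P/N$, at most $N/8$ by (5).

At least $N/4$ moves remain. On each of them, $\chi_{t,k}(z^\star,M_t)=1$, the move is safe for $k$, and $q_{t,k}\le16P/N\le1/(8\Lambda)$. The function $\chi_{t,k}(\cdot,M_t)$ is at most the indicator of the far points in Proposition 4. That proposition gives

$$\int\chi_{t,k}(\cdot,M_t)\,d\mu_t\le32\Lambda\gamma\cdot\frac{16P}N=\kappa .$$

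Task $k$ thus contributes at least $1/(2\kappa)$ to $\Psi_{\mu_t}(z^\star)$ on each remaining move.

By Step 2, the sum of $\Psi_{\mu_t}(z^\star)$ over all unblocked design moves is at most $NK$. The number of heavy tasks in the next stage is therefore at most

$$8\kappa K=\frac{2^{16}\Lambda pPK}{N^2}\le\frac N{8p},$$

where the last inequality follows from $N^3\ge2^{21}\Lambda^3P^3K$. This completes the induction. The strategy makes at most $9NR/8$ moves, which is the stated bound.

*Step 5: the output is accurate.* Fix $k$. We rewrite the output as a convex combination of points at which the final $g_k$ is small.

The safe means of stage $r$ combine into that stage's anchor $c_k$, with total weight $n_kw_r\ge Nw_r/2$. Stage $r+1$ has at most $p$ unsafe means, each of weight $2w_r$. Combine each unsafe mean $M$ with weight $2w_r(1-\alpha)/\alpha$ taken from $c_k$. Enough weight is available, because

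$$p\cdot\frac{2w_r}\alpha=\frac{Nw_r}2 .$$

The resulting point is $(1-\alpha)c_k+\alpha M$. It has $g_k\le2\eta$, since $M\in A$ when it was played.

All unused anchor weight lies on points with $g_k\le0$. Only the unsafe means of the first stage remain. They have $g_k\le1$ and total weight at most $1/(2^R-1)\le\eta$. Convexity gives $g_k(y)\le3\eta$. Finally, $y$ lies in the initial $Z$ because every design mean does. □

## A.5 From the game to optimization

**Proof of Theorem 3.** Set $\eta=\varepsilon/160$. Take $\lambda=1$ under (A2) and $\lambda=1/4$ under (A3).

*One game.* Suppose we have a point $x$ that has already been queried, and a target level $c$. Let $Y=\Theta\times[-1,1]^K$. From the current version spaces, define $Z$ as the closed convex hull of

$$\Big\{(\theta,s)\in Y:\ \frac1K\sum_ks_k\le c,\ \text{ and for each }k\text{ some }f\in V_k\text{ has }f(\theta)\le s_k\Big\}.$$

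Also define

$$g_k(\theta,s)=\frac13\Big(\sup_{f\in V_k}f\big(x+\lambda(\theta-x)\big)-(1-\lambda)\mathcal L_k(x)-\lambda s_k-\eta\Big).$$

Each $f$ is the supremum of its oracle answers, so (A1) makes $g_k$ regular. As the version spaces shrink, $Z$ shrinks and each $g_k$ decreases. If $F^\star\le c$, then (P1) holds with $z^\star=(\theta^\star,(\mathcal L_k(\theta^\star))_k)$, where $\theta^\star$ minimizes $F$.

Affine inequalities pass to closed convex hulls. Hence $\frac1K\sum_ks_k\le c$ on $Z$. For the same reason, for every affine $\ell$,

$$\ell\le f\text{ for all }f\in V_k\quad\Longrightarrow\quad\ell(\theta)\le s_k\text{ for all }(\theta,s)\in Z. \tag{6}$$

Each move is implemented by two shared rounds, one for each of its points. We now specify these queries and check (P2).

*Under (A2).* For a point $(\theta,s)$, query $\theta$. If this query is not informative for $k$, all members of $V_k$ give the same answer $\ell$. By (6),
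$$3g_k(\theta,s)=\ell(\theta)-s_k-\eta<0 .$$
An uninformative query also leaves $V_k$ unchanged. So a move that hits $k$ contains an informative query for $k$, and (P2) holds.

*Under (A3).* For a point $(\theta,s)$, query the midpoint $(x+\theta)/2$. Fix $k$, and use the notation $u,w$ of Section A.2. All members of $V_k$ give the same answer at $x$ and at every earlier query.

If $|u(\theta)|\le\eta w$, then Proposition 3(ii) and (6) give $g_k(\theta,s)\le0$. Next suppose that $u(\theta)\ne0$ and that an earlier move contained a point $(\theta',s')$ with $u(\theta')/u(\theta)\in[1/2,2]$. The midpoint queried then has ratio $\rho\in[1/4,1]$, so Proposition 3(i) and (6) again give $g_k(\theta,s)\le0$.

Choose one hitting point from each move that hits $k$. These points have $|u|\in(\eta w,w]$, and any two with the same sign differ by a factor greater than $2$. Thus (P2) holds with $p=2\lceil\log_2(1/\eta)\rceil+2$.

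*Outcome of a game.* If $F^\star\le c$, Proposition 5 returns $(\theta,s)$ with $\frac1K\sum_ks_k\le c$ and $g_k(\theta,s)\le3\eta$ for all $k$. The true loss belongs to $V_k$, so $x'=x+\lambda(\theta-x)$ satisfies

$$F(x')\le(1-\lambda)F(x)+\lambda c+10\eta. \tag{7}$$

*Searching over levels.* Maintain a queried point $x$ and a lower bound $\underline F\le F^\star$, starting from $\underline F=-1$. Write $\Delta=F(x)-\underline F$, so that initially $\Delta\le2$.

While $\Delta>\varepsilon$, play a game at level $c=\underline F+\Delta/2$. Abort it if $Z$ becomes empty or if it exceeds $9NR/8$ moves. The strategy is well defined until then, since (P2) does not depend on whether $F^\star\le c$.

If the game returns $x'$, query that point. Replace $x$ by $x'$ when $F(x')\le F(x)-\Delta/16$. In every other case, including an aborted game, replace $\underline F$ by $c$.

The second update is valid. If $F^\star\le c$, the game is not aborted, and (7) gives

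$$F(x')\le F(x)-\Delta/8+\varepsilon/16\le F(x)-\Delta/16 .$$

So $\underline F$ is raised only when $c<F^\star$.

Either update multiplies $\Delta$ by at most $15/16$. After $O(\log(1/\varepsilon))$ games, $F(x)-F^\star\le\varepsilon$. Each game uses $O(K^{1/3}(p+\log K)\log^2(1/\varepsilon))$ shared rounds, with $p=O(\log(1/\varepsilon))$ under (A3). This proves both bounds. □
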